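# SHARP CONDITIONS FOR UNIQUENESS AND DIFFERENTIABILITY IN THE OPTIMAL CONTROL OF QUASILINEAR ELLIPTIC EQUATIONS WITH NON-LIPSCHITZ COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem for $-\mathrm{div}[a(x,y)\nabla y]+f(x,y)=u$ is studied for a nondecreasing $f$ and a scalar, uniformly positive, locally bounded coefficient $a$ that need not be Lipschitz in either variable. The determinants $a(x,y)a(x',y')-a(x,y')a(x',y)$ are assumed to be of order $\omega(r)$ when $|x-x'|,|y-y'|\le r$. The moduli $\omega$ that guarantee uniqueness of bounded solutions are characterized. For continuous $a$, a $C^1$ boundary, and $f$ of class $C^1$ in $y$ with locally bounded derivative, so are the moduli that guarantee a control-to-state mapping of class $C^1$ into $C(\bar\Omega)$. For the latter moduli, Pontryagin's principle is proved. In this setting, if $a=\phi(x)+\psi(y)$ with Hölder exponents $\alpha,\beta\in(0,1)$, the mapping is of class $C^1$ for $\alpha+\beta>1$. It is Hölder continuous on bounded sets but possibly not Lipschitz for $\alpha+\beta=1$, and it can be multivalued for $\alpha+\beta<1$.

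**Key words.** quasilinear elliptic equation, comparison principle, Kirchhoff transformation, mixed modulus of continuity, optimal control, Pontryagin principle

**AMS subject classifications.** 35J62, 35A02, 35B51, 49K20

## 1. Introduction

This paper deals with the state equation

$$
\begin{cases}-\mathrm{div}\,[a(x,y)\nabla y]+f(x,y)=u&\text{in }\Omega,\\ y=0&\text{on }\Gamma,\end{cases}\tag{1.1}
$$

which describes stationary heat flow in a heterogeneous material with temperature-dependent conductivity. Casas and Tröltzsch [4] developed its optimal control theory for coefficients of class $C^2$ in $y$.

Their paper contains two ways of handling the lack of monotonicity of (1.1). The truncation method, which they follow, requires $a$ to be Lipschitz in $y$. The Kirchhoff transformation $\theta=\int_0^y a(x,s)\,ds$, which they discuss in their introduction, requires $a$ to be Lipschitz in $x$. Each method asks for a full derivative in one variable and none in the other. We ask whether this derivative can be shared between the variables. The question already arises for

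$$
a(x,y)=\phi(x)+\psi(y),\qquad \phi\in C^{0,\alpha}(\bar\Omega),\quad \psi\in C^{0,\beta}_{\rm loc}(\mathbb R),\tag{1.2}
$$

which is the form of the coefficient in [4, Example 2.1].

The comparison principle for (1.1) goes back to Douglas, Dupont, and Serrin [9]; see also [13]. Uniqueness is known if $a$ has an Osgood modulus of continuity in $y$, or if it is Lipschitz in $x$. It can fail if $a$ is only jointly Hölder continuous. For these results we refer to [1], [3], [6], and [12]. In control theory, Clason, Nhu, and Rösch treated locally Lipschitz, directionally differentiable coefficients $a(y)$ in [7]. In [8] they proved differentiability of the control-to-state mapping and second-order conditions for (1.2) with Lipschitz $\phi$ and piecewise smooth $\psi$. We know of no earlier result that decides even uniqueness for (1.2) with general $\phi,\psi$ and $\alpha,\beta<1$.

Our answer is in terms of the distance of $a$ from a product of a function of $x$ and a function of $y$. We assume

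$$
|a(x,y)a(x',y')-a(x,y')a(x',y)|\le C\,\omega(r)\quad\text{if }|x-x'|\le r,\ |y-y'|\le r,
$$

locally in $y$, and set $\omega^*(r)=r\int_r^\infty\omega(s)s^{-2}\,ds$. The relevant conditions are

$$
\text{(O)}\quad\int_0^1\frac{dr}{\omega^*(r)}=\infty,\qquad\qquad\text{(D)}\quad\int_0^1\frac{\omega(r)}{r^2}\,dr<\infty .
$$

For uniformly positive, locally bounded $a$ and nondecreasing $f$, condition (O) implies the comparison principle for bounded solutions. Suppose in addition that $a$ is continuous, $\Gamma$ is of class $C^1$, and $f$ is of class $C^1$ in $y$ with locally bounded derivative. Then (D) implies that $u\mapsto y$ is of class $C^1$ with values in $C(\bar\Omega)$, although $a$ may be nowhere differentiable. Both conditions are sharp: whenever a modulus violates one of them, the corresponding conclusion fails for some coefficient with that modulus.

For (1.2), the conditions read $\alpha+\beta\ge1$ and $\alpha+\beta>1$. We show that, for $\alpha,\beta\in(0,1)$, they remain sharp within this small class. The logarithmic scale is also delicate. The modulus $r$ guarantees uniqueness, but $r\log^\nu(e/r)$ with $0<\nu\le1$ does not, even though it satisfies the usual Osgood condition.

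The method is to factor $a=PQ$, with $P$ regular in $y$ and $Q$ regular in $x$. We apply the Kirchhoff transformation to $Q$ and the truncation method to $P$. In the borderline case, a different factorization is used at each scale.

Several ingredients have precedents. The splitting of $\log a$ is modeled on paraproducts [2] and on angular approximation [16], and our stability estimate uses Talenti's differentiation along level sets [17]. For ordinary differential equations, uniqueness criteria based on exterior derivatives are due to Hartman [11] and to Luzzatto, Türeli, and War [14]. The factorization can be seen as a way of producing a form $Q\,dy-P^{-1}dx$ to which such criteria are suited. The exponent $\alpha+\beta=1$ is that of Young's integral [18]. Our examples of type (1.2) rest on oscillations of the kind that make this integral diverge. Related one-dimensional examples, for linear equations of mixed divergence and nondivergence form, were given by Chen and Safonov [5].

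Section 2 treats the state equation, section 3 the control problem, and section 4 the counterexamples.

**Notation.** The letter $c$ denotes constants that may change from line to line, and $|E|$ is the Lebesgue measure of $E$. We write $\nabla_x$ and $\partial_y$ for partial derivatives of functions of $(x,y)$. A *solution* of (1.1) is a weak solution in $H_0^1(\Omega)\cap L^\infty(\Omega)$.

## 2. Analysis of the state equation

### 2.1. Factorization of the coefficient

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is open and bounded with Lipschitz boundary $\Gamma$. Exponents $p\in(n,\infty)$ and $q\in[np/(n+p),\infty)$ are fixed, so that $L^q(\Omega)\subset W^{-1,p}(\Omega)$.

**(A2)** $a,f:\Omega\times\mathbb R\to\mathbb R$ are Carathéodory functions, $f$ is nondecreasing in $y$, and $a\ge a_0>0$. For each $M>0$ there are $C_M>0$ and $f_M\in L^q(\Omega)$ such that $a(x,y)\le C_M$ and $|f(x,y)|\le f_M(x)$ for $|y|\le M$.

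A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$ such that $\omega(0)=0$, $\omega=1$ on $[1,\infty)$, and $\omega(r)/r^2$ is nonincreasing. Formulas for particular moduli refer to $r\le1$. Integration by parts gives

$$
\omega^*(r)=r\int_r^\infty\frac{\omega(s)}{s^2}\,ds=\int_0^1\min\{1,r/s\}\,d\omega(s).\tag{2.1}
$$

Thus $\omega^*$ is nondecreasing. Condition (D) is equivalent to $\omega^*(r)\le cr$, and it implies (O). If (D) fails, then $\omega^*(r)/r\to\infty$ as $r\to0$. For $\omega(r)=r$ we have $\omega^*(r)=r\log(e/r)$. The modulus $r^\gamma$, $0<\gamma\le2$, satisfies (O) exactly when $\gamma\ge1$, and (D) exactly when $\gamma>1$.

Our main hypothesis is the following.

**(C$_\omega$)** There is a set $\Omega'\subset\Omega$ of full measure and, for each $M>0$, a constant $C_M$ such that

$$
|a(x,y)a(x',y')-a(x,y')a(x',y)|\le C_M\,\omega(r)\tag{2.2}
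$$

whenever $x,x'\in\Omega'$, $y,y'\in[-M,M]$, $|x-x'|\le r$, and $|y-y'|\le r$.

We may assume that the requirements of (A2) on $a(x,\cdot)$ hold for all $x\in\Omega'$. By the bounds in (A2), it is equivalent to impose (2.2) on the mixed differences of $\log a$.

*Example* 2.1. For (1.2), the left-hand side of (2.2) equals $|\phi(x)-\phi(x')|\,|\psi(y)-\psi(y')|$, so we can take $\omega(r)=r^{\alpha+\beta}$. By the Cauchy–Binet formula, the same modulus serves for mixtures $\sum_{i=1}^m\phi_i(x)\psi_i(y)$ with these Hölder exponents. If $a$ is Lipschitz in one variable, locally uniformly in the sense of (2.2), we can take $\omega(r)=r$. Finally, (C$_\omega$) is preserved under products of coefficients.

Some results need one more assumption.

**(A3)** $\Gamma$ is of class $C^1$ and $a$ is continuous on $\bar\Omega\times\mathbb R$.

**LEMMA 2.2.** *Assume* (C$_\omega$) *and let $M>0$. There is $\Lambda\ge1$ with the following properties.*

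(i) *For each $\varepsilon\in(0,1]$ there are a Carathéodory function $P_\varepsilon$ and a function $Q_\varepsilon$, with $Q_\varepsilon$ and $\nabla_xQ_\varepsilon$ continuous on $\mathbb R^n\times\mathbb R$, such that $a=P_\varepsilon Q_\varepsilon$ on $\Omega'\times[-M,M]$. On $\Omega'\times\mathbb R$, both take values in $[\Lambda^{-1},\Lambda]$, and*

$$
|\nabla_xQ_\varepsilon|\le\Lambda\frac{\omega^*(\varepsilon)}{\varepsilon},\qquad |P_\varepsilon(x,y)-P_\varepsilon(x,y')|\le\Lambda\,\omega^*(\varepsilon)\quad\text{if }|y-y'|\le\varepsilon.\tag{2.3}
$$

(ii) *If* (A3) *and* (D) *hold, there are $P,Q:\bar\Omega\times\mathbb R\to[\Lambda^{-1},\Lambda]$ such that $a=PQ$ for $|y|\le M$, and $P$, $\partial_yP$, $Q$, $\nabla_xQ$ are bounded and continuous on $\bar\Omega\times\mathbb R$.*

*Proof. Step* 1: *Smoothing operators.* Set $\ell(x,y)=\log a(x,\max\{-M,\min\{y,M\}\})$. This function is bounded on $\Omega'\times\mathbb R$, and

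$$
|\ell(x',y')-\ell(x,y')-\ell(x',y)+\ell(x,y)|\le c\,\omega(r)\quad\text{if }|x-x'|,\ |y-y'|\le r.\tag{2.4}
$$

Choose $1=r_0>r_1>\cdots\to0$ with $\omega(r_j)=2^{-j}$. The measure $d\omega$ gives mass $2^{-j-1}$ to $[r_{j+1},r_j]$, so (2.1) yields

$$
\sum_{j\ge0}2^{-j}\min\{1,r/r_j\}\le2\,\omega^*(r).\tag{2.5}
$$

Let $Y_j$ be convolution in $y$ with a standard mollifier supported in $[-r_j,r_j]$. By scaling a fixed smooth partition of unity of $\mathbb R^n$, obtain a partition $\{\chi_{j,i}\}_i$ whose supports have diameter at most $r_j$ and which satisfies $\sum_i|\nabla\chi_{j,i}|\le c/r_j$. Keep the finitely many functions that do not vanish identically on $\Omega$, choose $x_{j,i}\in\Omega'$ with $\chi_{j,i}(x_{j,i})>0$, and put

$$
(X_j\ell)(x,y)=\sum_i\chi_{j,i}(x)\,\ell(x_{j,i},y).
$$

The operators $X_j$ commute with the operators $Y_k$, and all of them preserve constants on $\Omega\times\mathbb R$.

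*Step* 2: *Splitting of $\ell$.* Define $g_0=X_0(I-Y_0)\ell$, $h_0=Y_0\ell$, and, for $j\ge1$,

$$
g_j=(X_j-X_{j-1})(I-Y_{j-1})\ell,\qquad h_j=(I-X_j)(Y_j-Y_{j-1})\ell .
$$

The sum telescopes:

$$
\ell-\sum_{j=0}^N(g_j+h_j)=(I-X_N)(I-Y_N)\ell.\tag{2.6}
$$

We claim that, on $\Omega'\times\mathbb R$,

$$
|g_j|+|h_j|+r_j|\nabla_xg_j|+r_j|\partial_yh_j|\le c\,2^{-j}.\tag{2.7}
$$

For $j=0$ this follows from the boundedness of $\ell$. For $j\ge1$, each of $g_j$, $h_j$, $r_j\partial_{x_i}g_j$, and $r_j\partial_yh_j$, evaluated at $(x,y)$, has the form $\iint\ell(x',y')\,d\mu_1(x')\,d\mu_2(y')$. The signed measures $\mu_1,\mu_2$ have total mass zero and total variation at most $c$. They are carried by $\Omega'\cap\bar B(x,r_{j-1})$ and $[y-r_{j-1},y+r_{j-1}]$, respectively. Because the masses vanish, the integrand can be replaced by the mixed difference in (2.4), which proves (2.7). The same argument bounds the right-hand side of (2.6) by $c2^{-N}$. Hence $\ell=\sum_j(g_j+h_j)$.

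*Step* 3: *The factors.* Set

$$
Q_\varepsilon=\exp\Big(\sum_{r_j\ge\varepsilon}g_j\Big),\qquad P_\varepsilon=\exp\Big(\sum_{j\ge0}h_j+\sum_{r_j<\varepsilon}g_j\Big).
$$

Each $g_j$ is a finite sum of products of a smooth function of $x\in\mathbb R^n$ and a continuous function of $y$. Thus $Q_\varepsilon$ has the stated regularity, and the bounds in (i) follow from (2.5) and (2.7).

Under (D), inequality (2.5) gives $\sum_j2^{-j}/r_j<\infty$. Under (A3), the functions in (2.7) are continuous on $\bar\Omega\times\mathbb R$, and (2.7) extends to this set. By uniform convergence, $Q=\exp\sum_jg_j$ and $P=\exp\sum_jh_j$ satisfy (ii). ∎

### 2.2. Uniqueness and stability of solutions

We use the following known facts. Under (A1) and (A2), equation (1.1) has a solution for every $u\in W^{-1,p}(\Omega)$, and every solution satisfies

$$
\|y\|_{L^\infty(\Omega)}\le c\,\|u-f(\cdot,0)\|_{W^{-1,p}(\Omega)};
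$$

see [4, proof of Theorem 2.2 and Remark 2.3]. If $\Gamma$ is of class $C^1$ and $b\in C(\bar\Omega)$ is positive, then

$$
-\mathrm{div}(b\nabla\,\cdot\,):W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)\quad\text{is an isomorphism.}\tag{2.8}
$$

The norm of its inverse depends on $b$ only through its bounds and its modulus of continuity [15, pp. 156–157]. Combined with the Hölder estimate [10, Theorem 8.29], this shows, as in [4, Theorem 2.4], that under (A3) the solutions remain bounded in $W_0^{1,p}(\Omega)$ when $u$ ranges over a bounded subset of $W^{-1,p}(\Omega)$. None of these facts requires Lipschitz continuity of $a$.

For $y\in H^1(\Omega)\cap L^\infty(\Omega)$, write $\mathcal A(y)=-\mathrm{div}[a(x,y)\nabla y]+f(x,y)\in H^{-1}(\Omega)$. Inequalities in $H^{-1}(\Omega)$ are tested with nonnegative elements of $H^1_0(\Omega)$.

**THEOREM 2.3.** *Assume* (A1), (A2), (C$_\omega$), *and* (O). *If $y_1,y_2\in H^1(\Omega)\cap L^\infty(\Omega)$ satisfy $\mathcal A(y_1)\le\mathcal A(y_2)$ and $(y_1-y_2)^+\in H_0^1(\Omega)$, then $y_1\le y_2$. In particular,* (1.1) *has exactly one solution $y_u=G(u)$ for every $u\in W^{-1,p}(\Omega)$.*

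The proof is based on an estimate at a single scale.

**LEMMA 2.4.** *Assume* (C$_\omega$). *Let $y_1,y_2\in H^1(\Omega)$ satisfy $|y_i|\le M$ and $(y_1-y_2)^+\in H_0^1(\Omega)$, and suppose that $\mathcal A(y_1)-\mathcal A(y_2)\le-\mathrm{div}\,\mathbf F$ with $\mathbf F\in L^2(\Omega)^n$. For $\varepsilon\in(0,1]$, set*

$$
w_\varepsilon(x)=\int_{y_2(x)}^{y_1(x)}Q_\varepsilon(x,s)\,ds .
$$

*If $\varepsilon\le s<t\le2\varepsilon$ and $E=\{s<w_\varepsilon\le t\}$, then*

$$
(t-s)\,|\{w_\varepsilon>t\}|^{1-1/n}\le c\,|E|^{1/2}\,\big\|\omega^*(\varepsilon)(1+|\nabla y_2|)+|\mathbf F|\big\|_{L^2(E)},\tag{2.9}
$$

*where $c$ depends only on $n$ and $\Lambda$.*

*Proof.* Put $z=y_1-y_2$. The functions $w_\varepsilon$ and $z$ have the same sign, and

$$
\Lambda^{-1}z^+\le w_\varepsilon^+\le\Lambda z^+.\tag{2.10}
$$

Since $(x,y)\mapsto\int_0^yQ_\varepsilon(x,s)\,ds$ is of class $C^1$, the chain rule gives $w_\varepsilon\in H^1(\Omega)$ and

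$$
a(x,y_1)\nabla y_1-a(x,y_2)\nabla y_2=P_\varepsilon(x,y_1)\nabla w_\varepsilon+\mathbf R,
$$

where

$$
\mathbf R=[P_\varepsilon(x,y_1)-P_\varepsilon(x,y_2)]\,Q_\varepsilon(x,y_2)\nabla y_2-P_\varepsilon(x,y_1)\int_{y_2}^{y_1}\nabla_xQ_\varepsilon(x,s)\,ds .
$$

On $E$ we have $0<z\le2\Lambda\varepsilon$. Dividing $[y_2,y_1]$ into at most $2\Lambda+1$ intervals of length at most $\varepsilon$, we obtain from (2.3) that $|\mathbf R|\le c\,\omega^*(\varepsilon)(1+|\nabla y_2|)$ on $E$.

The function $v=\min\{t-s,(w_\varepsilon-s)^+\}$ belongs to $H_0^1(\Omega)$ by (2.10), and $\nabla v=\chi_E\nabla w_\varepsilon$. Moreover, $[f(x,y_1)-f(x,y_2)]v\ge0$. Testing with $v$ therefore gives

$$
\|\nabla v\|_{L^2(\Omega)}\le\Lambda\,\big\||\mathbf R|+|\mathbf F|\big\|_{L^2(E)}.
$$

Finally, the Sobolev inequality yields

$$
(t-s)|\{w_\varepsilon>t\}|^{1-1/n}\le\|v\|_{L^{n/(n-1)}(\Omega)}\le c\|\nabla v\|_{L^1(\Omega)}\le c|E|^{1/2}\|\nabla v\|_{L^2(\Omega)}.\qquad∎
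$$

Although $w_\varepsilon$ changes with $\varepsilon$, its level sets are nested along a geometric sequence of scales. Given $\varepsilon_0\in(0,1]$, put

$$
\varepsilon_k=(2\Lambda^2)^{-k}\varepsilon_0,\qquad D_k=\{w_{\varepsilon_k}>2\varepsilon_k\},\qquad D_k'=\{w_{\varepsilon_k}>\varepsilon_k\}.
$$

Then (2.10) implies

$$
\{y_1-y_2>2\Lambda\varepsilon_k\}\subset D_k\subset D_k'\subset D_{k+1}.\tag{2.11}
$$

Since $\omega^*$ is nondecreasing, we also have, for every $\delta\ge0$,

$$
\int_0^{\varepsilon_0}\frac{dr}{\omega^*(r)+\delta}\le2\Lambda^2\sum_{k\ge1}\frac{\varepsilon_k}{\omega^*(\varepsilon_k)+\delta}.\tag{2.12}
$$

*Proof of Theorem* 2.3. Take $\varepsilon_0=1$ and apply (2.9) with $\mathbf F=0$, $\varepsilon=s=\varepsilon_k$, and $t=2\varepsilon_k$. This gives

$$
\frac{\varepsilon_k}{\omega^*(\varepsilon_k)}\,|D_k|^{1-1/n}\le c\int_{D_k'\setminus D_k}(1+|\nabla y_2|)^2\,dx .
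$$

By (2.11), the sets $D_k'\setminus D_k$ are disjoint and $|D_k|$ is nondecreasing. Hence, for every $j$,

$$
|D_j|^{1-1/n}\sum_{k\ge j}\frac{\varepsilon_k}{\omega^*(\varepsilon_k)}\le c\int_\Omega(1+|\nabla y_2|)^2\,dx<\infty .
$$

The series diverges by (O) and (2.12). Thus $|D_j|=0$ for all $j$, and (2.11) gives $y_1\le y_2$. ∎

*Remark* 2.5. The proof uses only Lemma 2.2(i), in which $\omega^*$ may be replaced by any positive nondecreasing $\sigma$ with $\int_0^1dr/\sigma(r)=\infty$. If $a$ has modulus of continuity $\sigma$ in $y$, one can take $Q_\varepsilon=1$, which recovers the Osgood criterion. If it has this modulus in $x$, one can take for $Q_\varepsilon$ the smoothing of $a$ in $x$ at scale $\varepsilon$, as in Step 1 above. Since factorizations can be multiplied, the theorem also covers products of these two types with coefficients satisfying (C$_\omega$), provided that $\omega^*\le c\sigma$.

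The same estimate measures the dependence of the state on the control.

**THEOREM 2.6.** *Assume* (A1)–(A3), (C$_\omega$), *and* (O). *For every bounded set $U\subset W^{-1,p}(\Omega)$ there is $C_U$ such that, for all distinct $u_1,u_2\in U$,*

$$
\int_0^{\|y_{u_1}-y_{u_2}\|_{C(\bar\Omega)}}\frac{dr}{\omega^*(r)+\|u_1-u_2\|_{W^{-1,p}(\Omega)}}\le C_U.\tag{2.13}
$$

*In particular, $G:U\to C(\bar\Omega)$ is Lipschitz under* (D). *If $\omega(r)=r$, it is Hölder continuous with an exponent depending on $U$.*

*Proof.* Write $y_i=y_{u_i}$ and $\delta=\|u_1-u_2\|_{W^{-1,p}(\Omega)}$, and let $M$ bound the states associated with $U$. Exchanging the indices if necessary, assume that

$$
Z:=\|y_1-y_2\|_{C(\bar\Omega)}=\max_{\bar\Omega}(y_1-y_2)>0 .
$$

We can write $u_1-u_2=-\mathrm{div}\,\mathbf F$ with $\|\mathbf F\|_{L^p(\Omega)}\le c\delta$. Then $W=1+|\nabla y_2|+|\mathbf F|/\delta$ is bounded in $L^p(\Omega)$, uniformly on $U$. Take $\varepsilon_0=\min\{1,Z/(4\Lambda)\}$. Then $Z\le c\varepsilon_0$, and $|D_0|>0$ by (2.11).

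Fix $k\ge0$. For $s\in[\varepsilon_k,2\varepsilon_k]$, set

$$
m_0(s)=|\{w_{\varepsilon_k}>s\}|>0,\qquad m_1(s)=\int_{\{w_{\varepsilon_k}>s\}}W^p\,dx .
$$

By Hölder's inequality, the right-hand side of (2.9) is at most $c(\omega^*(\varepsilon_k)+\delta)|E|^{1-1/p}\|W\|_{L^p(E)}$. Divide by $t-s$ and let $t\downarrow s$. For almost every $s$, this gives

$$
\frac1{\omega^*(\varepsilon_k)+\delta}\le c\,m_0^{1/n-1}(-m_0')^{1-1/p}(-m_1')^{1/p}\le-c\,(m_0^\nu+m_1)',\qquad\nu=\frac{p-n}{n(p-1)}>0,
$$

where the last step is Young's inequality. Put $\mathcal N(E)=|E|^\nu+\int_EW^p\,dx$. Since $m_0^\nu+m_1$ is nonincreasing, integration yields

$$
\frac{\varepsilon_k}{\omega^*(\varepsilon_k)+\delta}\le c\,[\mathcal N(D_k')-\mathcal N(D_k)].
$$

By (2.11), the sum of the right-hand sides is at most $c\,\mathcal N(\Omega)$. Now (2.12) bounds the integral in (2.13) over $(0,\varepsilon_0)$. The integral over $(\varepsilon_0,Z)$ is bounded by a multiple of the term with $k=0$. This proves (2.13).

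Under (D), we deduce $\log(1+cZ/\delta)\le cC_U$, which is the Lipschitz estimate. Let $\omega(r)=r$ and $Z_1=\min\{1,Z\}$. Either $Z_1\le\delta$, or integration over $(\delta,Z_1)$ gives $\log(e/\delta)\le e^{2C_U}\log(e/Z_1)$. In both cases $Z\le c\delta^\gamma$ with $\gamma=e^{-2C_U}$. ∎

### 2.3. Differentiability of the solution operator

The formal linearization of (1.1) contains $\partial_ya$, which need not exist. We will instead linearize after the Kirchhoff transformation associated with $Q$. For the lower-order term we assume the following.

**(A4)** $f$ is of class $C^1$ in $y$, and $\partial_yf$ is bounded on $\Omega\times[-M,M]$ for each $M>0$.

The next lemma is essentially contained in [4, Theorems 2.7, 2.10, and 3.2]. We include a short proof in the form we need.

**LEMMA 2.7.** *Let $\Gamma$ be of class $C^1$, let $b\in C(\bar\Omega)$ be positive, and let $\mathbf b\in L^p(\Omega)^n$ and $0\le d\in L^\infty(\Omega)$. Then*

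$$
\mathcal T\zeta=-\mathrm{div}[b\nabla\zeta+\mathbf b\zeta]+d\zeta,\qquad\mathcal T^\dagger\varphi=-\mathrm{div}[b\nabla\varphi]+\mathbf b\cdot\nabla\varphi+d\varphi
$$

*are isomorphisms from $W_0^{1,p}(\Omega)$ onto $W^{-1,p}(\Omega)$, and $\langle\mathcal T\zeta,\varphi\rangle=\langle\mathcal T^\dagger\varphi,\zeta\rangle$.*

*Proof.* The identity follows from the definitions. Since $p>n$, the embeddings $W_0^{1,p}(\Omega)\subset C(\bar\Omega)$ and $L^{p/2}(\Omega)\subset W^{-1,p}(\Omega)$ are compact. Both operators are thus compact perturbations of (2.8), and it suffices to prove that they are injective.

If $\mathcal T\zeta=0$, test with $v=\min\{\varepsilon,\zeta^+\}$ and use the Poincaré inequality to obtain

$$
\varepsilon|\{\zeta>\varepsilon\}|^{1/2}\le c\|\nabla v\|_{L^2(\Omega)}\le c\,\varepsilon\|\mathbf b\|_{L^2(\{0<\zeta<\varepsilon\})}.
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\zeta\le0$. The same applies to $-\zeta$, so $\mathcal T$ is an isomorphism. Its surjectivity and the identity imply that $\mathcal T^\dagger$ is injective. ∎

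Assume (A3), (A4), (C$_\omega$), and (D). Given $u\in W^{-1,p}(\Omega)$, fix $M>\|y_u\|_{C(\bar\Omega)}$ and take $P,Q$ from Lemma 2.2(ii). Write $P_u=P(\cdot,y_u)$, $Q_u=Q(\cdot,y_u)$, and

$$
\mathbf b_u=\partial_yP(\cdot,y_u)\nabla y_u-\frac{P_u}{Q_u}\nabla_xQ(\cdot,y_u),\qquad d_u=\frac{\partial_yf(\cdot,y_u)}{Q_u}.\tag{2.14}
$$

**THEOREM 2.8.** *Assume* (A1)–(A4), (C$_\omega$), *and* (D). *Then $G:W^{-1,p}(\Omega)\to C(\bar\Omega)$ is of class $C^1$. Its derivative is $G'(u)v=\zeta_v/Q_u$, where $\zeta_v\in W_0^{1,p}(\Omega)$ is the unique solution of*

$$
-\mathrm{div}[P_u\nabla\zeta+\mathbf b_u\zeta]+d_u\zeta=v.\tag{2.15}
$$

*Proof.* Let $K(x,y)=\int_0^yQ(x,s)\,ds$, and let $k(x,\cdot)$ be the inverse of $K(x,\cdot)$. The functions $K$ and $k$ and their first derivatives are continuous on $\bar\Omega\times\mathbb R$, and $K(x,0)=k(x,0)=0$. Hence $y\mapsto\theta=K(\cdot,y)$ is a bijection of $W_0^{1,p}(\Omega)$, with

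$$
Q(x,y)\nabla y=\nabla\theta-\nabla_xK(x,y).
$$

Define $\mathcal F:W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)$ by

$$
\mathcal F(\theta)=-\mathrm{div}\big[P(x,y)\big(\nabla\theta-\nabla_xK(x,y)\big)\big]+f(x,y),\qquad y=k(\cdot,\theta).
$$

Then $\mathcal F(\theta)=\mathcal A(y)$ whenever $|y|\le M$.

The functions $k$, $P$, and $\nabla_xK$ have continuous derivatives in their second variable, namely $1/Q(x,k)$, $\partial_yP$, and $\nabla_xQ$. Their superposition operators are therefore of class $C^1$ on $C(\bar\Omega)$. By (A4) and dominated convergence, the superposition operator of $f$ is of class $C^1$ from $C(\bar\Omega)$ to $L^q(\Omega)$. Consequently, $\mathcal F$ is of class $C^1$. At $\theta_u=K(\cdot,y_u)$, its derivative is the operator in (2.15), which is an isomorphism by Lemma 2.7.

Thus $\mathcal F$ has a $C^1$ local inverse that maps $u$ to $\theta_u$. For $\tilde u$ near $u$, the function $k(\cdot,\mathcal F^{-1}(\tilde u))$ is bounded by $M$, so it solves (1.1) with control $\tilde u$. By Theorem 2.3 it equals $G(\tilde u)$. The chain rule completes the proof. ∎

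*Remark* 2.9. No modulus guarantees a second derivative. The coefficient $a=1+|y|^\beta$, $0<\beta<1$, satisfies (C$_\omega$) for every $\omega$. With $f=0$, the state $y=G(\lambda v)$ is given by

$$
y+\frac{|y|^\beta y}{1+\beta}=\lambda(-\Delta)^{-1}v .
$$

For $v\ne0$, it is not twice differentiable in $\lambda$ at zero. We therefore restrict ourselves to first-order optimality conditions.

## 3. The control problem and the Pontryagin principle

Given $u_a\le u_b$ in $L^\infty(\Omega)$, consider

$$
\text{(P)}\qquad\min J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx\quad\text{subject to}\quad u_a\le u\le u_b\ \text{ a.e. in }\Omega .
$$

**(A5)** $L:\Omega\times\mathbb R^2\to\mathbb R$ is a Carathéodory function of class $C^1$ in $y$. For each $M>0$ and $|y|,|u|\le M$, the functions $|L|$ and $|\partial_yL|$ are bounded by functions of $x$ in $L^1(\Omega)$ and $L^q(\Omega)$, respectively.

The Hamiltonian is $H(x,y,u,\varphi)=L(x,y,u)+\varphi\,[u-f(x,y)]$.

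**THEOREM 3.1.** *Assume* (A1)–(A5), (C$_\omega$), *and* (D). *Let $\bar u$ be a local solution of* (P) *in the sense of $L^1(\Omega)$, with state $\bar y$. With the notation* (2.14), *the adjoint equation*

$$
-\mathrm{div}[P_{\bar u}\nabla\bar\varphi]+\mathbf b_{\bar u}\cdot\nabla\bar\varphi+d_{\bar u}\bar\varphi=\frac{\partial_yL(x,\bar y,\bar u)}{Q_{\bar u}}\tag{3.1}
$$

*has a unique solution $\bar\varphi\in W_0^{1,p}(\Omega)$. This solution does not depend on the choice of $P$ and $Q$, and*

$$
H(x,\bar y(x),\bar u(x),\bar\varphi(x))=\min_{s\in[u_a(x),u_b(x)]}H(x,\bar y(x),s,\bar\varphi(x))\quad\text{for a.e. }x\in\Omega.\tag{3.2}
$$

*Proof.* Lemma 2.7 provides $\bar\varphi$. Together with Theorem 2.8, it gives

$$
\int_\Omega\partial_yL(x,\bar y,\bar u)\,G'(\bar u)v\,dx=\int_\Omega\bar\varphi\,v\,dx\qquad\forall v\in L^\infty(\Omega).\tag{3.3}
$$

This identity determines $\bar\varphi$ without reference to $P$ and $Q$.

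We use diffuse variations, as in [4, section 4]. Fix a feasible $u$ and $\rho\in(0,1)$. Let $E_k$ be the set of $x\in\Omega$ for which the fractional part of $kx_1$ is less than $\rho$. Then $\chi_{E_k}\to\rho$ weakly$^*$ in $L^\infty(\Omega)$. By compactness of the embedding, the feasible controls $u_k=\bar u+\chi_{E_k}(u-\bar u)$ converge to $\bar u+\rho(u-\bar u)$ in $W^{-1,p}(\Omega)$. Their states therefore converge uniformly to $y_\rho=G(\bar u+\rho(u-\bar u))$.

Also, $\|u_k-\bar u\|_{L^1(\Omega)}\to\rho\|u-\bar u\|_{L^1(\Omega)}$. For small $\rho$, local optimality thus gives

$$
J(\bar u)\le\lim_{k\to\infty}J(u_k)=\int_\Omega\big[(1-\rho)L(x,y_\rho,\bar u)+\rho L(x,y_\rho,u)\big]\,dx .
$$

Subtract $J(\bar u)$, divide by $\rho$, and let $\rho\downarrow0$. Theorem 2.8, (A5), and (3.3) yield

$$
\int_\Omega\big[H(x,\bar y,u,\bar\varphi)-H(x,\bar y,\bar u,\bar\varphi)\big]\,dx\ge0.\tag{3.4}
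$$

For rational $\lambda\in[0,1]$, let $S_\lambda$ be the set where $\lambda u_a+(1-\lambda)u_b$ gives a strictly smaller Hamiltonian than $\bar u$. In (3.4), take $u$ equal to this function on $S_\lambda$ and to $\bar u$ elsewhere. It follows that $|S_\lambda|=0$. The continuity of $H$ in the control now proves (3.2). ∎

*Remark* 3.2. If $P$ and $Q$ are smooth, multiplication of (3.1) by $Q_{\bar u}$ gives the adjoint equation of [4],

$$
-\mathrm{div}[a(x,\bar y)\nabla\bar\varphi]+\partial_ya(x,\bar y)\nabla\bar y\cdot\nabla\bar\varphi+\partial_yf(x,\bar y)\bar\varphi=\partial_yL(x,\bar y,\bar u).
$$

Unlike this equation, (3.1) has an ordinary weak formulation for every coefficient (1.2) with $\alpha+\beta>1$. For a local solution in the sense of $L^\infty(\Omega)$, Theorem 3.1 applies with the bounds $\max\{u_a,\bar u-\varepsilon\}$ and $\min\{u_b,\bar u+\varepsilon\}$, for small $\varepsilon>0$.

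## 4. Sharpness of the conditions

In this section $f=0$, and $\Omega$ is any set satisfying (A1). The examples are radial and supported in a ball. Fix $\bar B(x_0,2R)\subset\Omega$ and set $t(x)=R-|x-x_0|$.

**LEMMA 4.1.** *Let $A:\mathbb R^2\to\mathbb R$ be continuous and lie between two positive constants. Let $0<T<R$ and $0\le F_1\in C_c^\infty(0,T/2)$, with $\int F_1=1$. There are $c_0\in\mathbb R$ and $\bar u,v\in C_c^\infty(\Omega)$ with the following property. For*

$$
a(x,y)=A(t(x),y+c_0)\tag{4.1}
$$

*and any $\lambda\ge0$, every solution $\eta\in C^1[0,T]$ of*

$$
A(t,\eta)\,\eta'=1+\lambda F_1(t),\qquad\eta(0)=0,\tag{4.2}
$$

*yields a solution $y\in C_c^1(\Omega)$ of* (1.1) *with $u=\bar u+\lambda v$, such that $y(x)=\eta(t(x))-c_0$ wherever $0\le t(x)\le T$.*

*Proof.* Choose $F_0\in C_c^\infty(-R,R)$ equal to $1$ on $[0,T]$. By Peano's theorem, $\eta$ extends to a solution of $A(t,\eta)\eta'=F_0+\lambda F_1$ on $\mathbb R$. We use the same extension to $t\le0$ for all $\eta$ and $\lambda$, and call $c_0$ its value at $-R$.

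The function $y=\eta(t(\cdot))-c_0$ vanishes outside $B(x_0,2R)$ and is constant near $x_0$. It satisfies $a(x,y)\nabla y=(F_0+\lambda F_1)(t)\nabla t$. It remains to take $\bar u=-\mathrm{div}[F_0(t)\nabla t]$ and $v=-\mathrm{div}[F_1(t)\nabla t]$. ∎

Since $t(\cdot)$ is $1$-Lipschitz, the coefficient (4.1) inherits both (C$_\omega$) and the form (1.2) from $A$.

**THEOREM 4.2.** *For every modulus $\omega$, there are a bounded continuous coefficient $a$ satisfying* (A2) *and* (C$_\omega$), *and functions $\bar u,v\in C_c^\infty(\Omega)$, such that the following statements hold with $f=0$.*

(i) *If* (O) *fails, then* (1.1) *has two distinct solutions in $C_c^1(\Omega)$ for $u=\bar u$.*

(ii) *If* (O) *holds and* (D) *fails, then*

$$
\lim_{\lambda\downarrow0}\frac{\|G(\bar u+\lambda v)-G(\bar u)\|_{L^1(\Omega)}}{\lambda}=\infty.\tag{4.3}
$$

*Proof. The coefficient.* Let $\vartheta:\mathbb R\to[-1,1]$ be smooth, odd, and nondecreasing, with $\vartheta(s)=s$ on $[-1/2,1/2]$ and $\vartheta$ constant on $[1,\infty)$. Define

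$$
g(s)=\int_0^1\vartheta(s/\rho)\,d\omega(\rho),\qquad A(t,y)=e^{-g(y-t)}.
$$

The function $g$ is continuous, odd, nondecreasing, and bounded by $1$. By (2.1), $g(s)\ge\omega^*(s)/2$ for $s>0$.

Fix $r\in(0,1]$. The part of the integral with $\rho\le r$ is bounded by $\omega(r)$. Call the remaining part $g_r$, and put $\bar s=\max\{r,|s|\}$. Since $\vartheta''(s/\rho)$ vanishes unless $|s|\le\rho\le2|s|$,

$$
|g_r''(s)|\le c\int_{\bar s}^{2\bar s}\frac{d\omega(\rho)}{\rho^2}\le c\,\frac{\omega(2\bar s)}{\bar s^2}\le c\,\frac{\omega(r)}{r^2}.
$$

The mixed differences of $\log A$ at scale $r$ are therefore at most $4\omega(r)+r^2\sup|g_r''|\le c\,\omega(r)$. This proves (C$_\omega$).

For $z=\eta-t$, problem (4.2) becomes

$$
z'=(1+\lambda F_1)e^{g(z)}-1,\qquad z(0)=0.
$$

When $\lambda=0$, it has the solution $z=0$.

*Proof of* (i). Since $e^g-1\ge\omega^*/2$ on $(0,\infty)$ and (O) fails, the relation $\int_0^{z(t)}(e^{g(s)}-1)^{-1}ds=t$ defines a second solution for $\lambda=0$. Apply Lemma 4.1.

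*Proof of* (ii). For $\lambda>0$, solving with $g(z^+)$ in place of $g(z)$ produces a nondecreasing, hence nonnegative, solution. It satisfies $z'\ge\lambda F_1+g(z)$. Thus $z(T/2)\ge\lambda$, and

$$
z(t)\ge\tfrac12(t-T/2)\,\omega^*(\lambda)\qquad\text{for }T/2\le t\le T.
$$

By Lemma 4.1 and Theorem 2.3, the quotient in (4.3) is bounded below by a positive multiple of $\omega^*(\lambda)/\lambda$, which tends to infinity. ∎

These examples are singular along one solution curve. A coefficient of the form (1.2) offers no such freedom. We will instead make the oscillations of $\phi$ and $\psi$ resonate along a solution.

**THEOREM 4.3.** *Let $\alpha,\beta\in(0,1)$ and $f=0$.*

(i) *If $\alpha+\beta<1$, there are a coefficient* (1.2) *with $1/2\le a\le3/2$ and a control in $C_c^\infty(\Omega)$ for which* (1.1) *has two distinct solutions in $C_c^1(\Omega)$.*

(ii) *If $\alpha+\beta=1$, there are a coefficient* (1.2) *with $1/2\le a\le3/2$ and functions $\bar u,v\in C_c^\infty(\Omega)$ for which* (4.3) *holds.*

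*Proof.* In both cases we construct $A(t,y)=\phi(t)+\psi(y)$ on $\mathbb R^2$, with $|\phi-1|\le1/4$ and $|\psi|\le1/4$, and apply Lemma 4.1.

*Step* 1: *A recursion for* (i). Let $m=1/(\alpha+\beta)>1$ and

$$
\Phi(\tau)=1+\tau^{-m\alpha}\cos\frac{\pi\tau}2,\qquad\Psi(\tau)=-2m\,\tau^{-m\beta}\sin\frac{\pi\tau}2 .
$$

Choose $\tau_0\ge1$ such that $|\Phi-1|,|\Psi|\le1/4$ on $[\tau_0,\infty)$. Define positive, piecewise continuous functions $\xi_1,\xi_2$ on this interval by $\xi_1=1$ on $[\tau_0,\tau_0+1)$ and

$$
\xi_2(\tau)=\frac{\xi_1(\tau)}{\Phi(\tau)+\Psi(\tau)}=\frac{\xi_1(\tau+1)}{\Phi(\tau+1)+\Psi(\tau)}.\tag{4.4}
$$

Put $h=\log(\xi_1/\Phi)$ and $\nu=m\min\{\alpha,\beta\}$. Since $m\alpha+m\beta=1$,

$$
\begin{aligned}
h(\tau+1)-h(\tau)&=\log\left(1+\frac{\Psi(\tau)\,[\Phi(\tau)-\Phi(\tau+1)]}{\Phi(\tau+1)\,[\Phi(\tau)+\Psi(\tau)]}\right)\\
&=-\frac m\tau\,(1+\sin\pi\tau-\cos\pi\tau)+O(\tau^{-1-\nu}).
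\end{aligned}
$$

The oscillating terms cancel over two steps, so $h(\tau+2)-h(\tau)=-2m/\tau+O(\tau^{-1-\nu})$. Hence $h(\tau)+m\log\tau$ is bounded, and

$$
c^{-1}\tau^{-m}\le\xi_i(\tau)\le c\,\tau^{-m},\qquad i=1,2.\tag{4.5}
$$

*Step* 2: *Two solutions.* As $m>1$, the functions $\Xi_i(\tau)=\int_\tau^\infty\xi_i$ are finite, locally bi-Lipschitz, and decrease to zero. Define

$$
\phi=\Phi\circ\Xi_1^{-1}\ \text{ on }(0,\Xi_1(\tau_0)],\qquad\psi=\Psi\circ\Xi_2^{-1}\ \text{ on }(0,\Xi_2(\tau_0)],
$$

and extend both continuously to $\mathbb R$ by constants. For $\tau<\tau'$ and $\varrho=\min\{1,\tau'-\tau\}$, we have

$$
|\Phi(\tau)-\Phi(\tau')|\le c\,\tau^{-m\alpha}\varrho\le c\,(\tau^{-m}\varrho)^\alpha\le c\,|\Xi_1(\tau)-\Xi_1(\tau')|^\alpha,
$$

by (4.5). Thus $\phi\in C^{0,\alpha}(\mathbb R)$, and likewise $\psi\in C^{0,\beta}(\mathbb R)$.

Take $0<T<\min\{R,\Xi_1(\tau_0+1)\}$ and define $\eta_1,\eta_2$ on $(0,T]$ by

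$$
\eta_1(\Xi_1(\tau))=\Xi_2(\tau),\qquad\eta_2(\Xi_1(\tau+1))=\Xi_2(\tau).
$$

Both functions are locally Lipschitz and tend to zero as $t\downarrow0$. By (4.4), they satisfy $\eta_i'=1/(\phi(t)+\psi(\eta_i))$ almost everywhere. The right-hand side is continuous, so they belong to $C^1[0,T]$ and solve (4.2) with $\lambda=0$. Since $\eta_2>\eta_1$ on $(0,T]$, assertion (i) follows.

*Step* 3: *One resonant frequency.* Now let $\alpha+\beta=1$. For new functions with $\Phi-1,\Psi\in C_c^\infty(\mathbb R)$ and $|\Phi-1|,|\Psi|\le1/4$, define

$$
\mathcal I(\Phi,\Psi)=-\int_{\mathbb R}\frac{\Psi'}{\Phi+\Psi}\,ds .
$$

Let $\chi\in C_c^\infty(\mathbb R)$ be nonzero with $0\le\chi\le1$, and set

$$
\Phi_N=N^{-\alpha}\chi\cos Ns,\qquad\Psi_N=N^{-\beta}\chi\sin Ns .
$$

Then $\Phi_N\Psi_N'-\Psi_N\Phi_N'=\chi^2$. Suppose that $(\Phi+\Phi_N,\Psi+\Psi_N)$ obeys the same bounds as $(\Phi,\Psi)$. Differentiating along the segment between these pairs and integrating by parts, we find

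$$
\mathcal I(\Phi+\Phi_N,\Psi+\Psi_N)-\mathcal I(\Phi,\Psi)=\int_0^1\!\!\int_{\mathbb R}\frac{\Phi_N\Psi'-\Psi_N\Phi'+\varrho\chi^2}{[\Phi+\Psi+\varrho(\Phi_N+\Psi_N)]^2}\,ds\,d\varrho .
$$

The bracket lies in $[1/2,3/2]$, and the first two terms of the numerator tend to zero uniformly as $N\to\infty$. Thus $\mathcal I$ increases by at least $\frac15\int\chi^2$ for all sufficiently large $N$.

*Step* 4: *Infinite sensitivity.* Fix $0<T<R$ and points $T/2=s_0<s_1<\cdots$ converging to $s_\infty=2T/3$. For $j\ge1$, choose a cutoff $\chi_j$ as above, supported in $(s_{2j-2},s_{2j-1})$. Start from $(\Phi,\Psi)=(1,0)$. At stage $j$, apply Step 3 finitely many times with $\chi=\chi_j$, until

$$
\exp\mathcal I(\Phi,\Psi)\ge\frac j{s_{2j}-s_{2j-1}}.\tag{4.6}
$$

Take each frequency larger than $\|\chi_j'\|_{L^\infty}$ and at least twice the preceding one. Take the first so large that the sum of $N^{-\min\{\alpha,\beta\}}$ over all frequencies is at most $1/4$. The required bounds then hold at every step.

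Denote the uniform limits again by $\Phi,\Psi$. They are smooth on $(-\infty,s_\infty)$, and

$$
|\Phi(s)-\Phi(s')|\le2\sum_NN^{-\alpha}\min\{1,N|s-s'|\}\le c\,|s-s'|^\alpha .
$$

Likewise, $\Psi\in C^{0,\beta}(\mathbb R)$. The function $\Xi(s)=\int_0^s(\Phi+\Psi)$ is bi-Lipschitz, equals $s$ for $s\le T/2$, and satisfies $\Xi(s_\infty)<T$. Set $\phi=\Phi\circ\Xi^{-1}$ and $\psi=\Psi$. Then $\eta_0=\Xi^{-1}$ solves (4.2) for $\lambda=0$.

Let $\eta_\lambda$ solve (4.2) for $\lambda>0$. The coefficient $A$ is smooth where $t<\Xi(s_\infty)$ and $y<s_\infty$. By smooth dependence on parameters, $(\eta_\lambda-\eta_0)/\lambda$ converges on $[0,\Xi(s_\infty))$ to the solution of

$$
(\Phi+\Psi)(\eta_0)\,z'+\Psi'(\eta_0)\,\eta_0'\,z=F_1,\qquad z(0)=0 .
$$

Hence $z(T/2)=1$, and

$$
z(\Xi(s))=\exp\Big(-\int_0^s\frac{\Psi'}{\Phi+\Psi}\Big)\qquad\text{for }T/2\le s<s_\infty .
$$

For $s\in[s_{2j-1},s_{2j}]$, this is the left-hand side of (4.6) at the end of stage $j$, and $\Xi'(s)=1$. Therefore $\int_0^{\Xi(s_\infty)}|z|\,dt\ge j$ for every $j$. Fatou's lemma gives $\|\eta_\lambda-\eta_0\|_{L^1(0,T)}/\lambda\to\infty$. Lemma 4.1 and Theorem 2.3, applied with $\omega(r)=r$, now yield (4.3). ∎
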